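\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\uX}{\underline{X}}
\newcommand{\uY}{\underline{Y}}
\newcommand{\uS}{\underline{S}}
\newcommand{\uZ}{\underline{Z}}
\newcommand{\rr}{\mathrm{r}}

\begin{document}
\title{On the Feedback Capacity of Finite-State Fading Channels with Rare Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter with output feedback can adapt its input distribution to a slowly fading channel, but it must learn the state while it communicates. This article determines the leading term of the rate lost in doing so. The channel has finite alphabets and a Markov state, hidden from both terminals, whose transition probabilities are proportional to $p$. Under positivity and nondegeneracy conditions that hold for almost every such channel, the feedback capacity is $\bar C-\kappa\,p\ln(1/p)+o(p\ln(1/p))$ as $p\to0$. Here $\bar C$ is the average of the state capacities, and $\kappa$ is given by a single-letter formula. A companion formula covers a receiver that knows the state. The coefficient can be smaller than quickest change detection suggests. The encoder may act on a suspected change long before it is certain, provided that evidence builds up in the outputs no faster than in the input-output pairs. For an explicit class of channels the logarithm disappears, and the loss is $\Theta(p)$ even though the states require different input distributions.
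\end{abstract}

\section{Introduction}

Wireless links often carry many symbols between successive changes in propagation conditions. Adaptive systems exploit this by estimating the channel and matching the transmitted signal to the estimate. Analyses commonly take the estimate to be perfect and free. In a real system the state is observed only through the symbols that carry the data, and each change must be discovered before it can be exploited. It is natural to ask what a change costs when coding, estimation and adaptation are designed jointly.

Finite-state fading channels provide a standard setting for this question~\cite{Gallager,MBD,GV}. Hamidi-Sepehr, Chamberland and Pfister studied the effect of channel memory by letting the transition probabilities tend to zero~\cite{HCP12,HCP14}. Their bounds for this rare-transition regime concern random block codes with a fixed input distribution and a receiver that is told the state. We keep their channel model, allow arbitrary codes with output feedback, and hide the state from both terminals. Our measure of performance is capacity. The block length therefore tends to infinity before the transition parameter $p$ tends to zero, whereas \cite{HCP12,HCP14} couple the two limits.

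The feedback capacity of these channels is a limit of maximized directed informations~\cite{Massey,PWG,TM}. The limit can be simplified when the receiver knows the state and reports it~\cite{Viswanathan,ChenBerger}, and when the encoder can compute the state~\cite{SPP}. For additive noise and related symmetric models, feedback does not increase capacity~\cite{Alajaji,SAY}. In the additive case the behavior for small $p$ follows from results on hidden Markov entropy~\cite{NOW,PeresQuas}. These methods do not cover a hidden state on which the best input distribution depends. Input distributions can be learned through feedback~\cite{LF}, but to our knowledge the rate at which capacity approaches its slow-fading limit has not been determined.

Sequential analysis suggests an answer. A change that occurs with probability of order $p$ takes about $\ln(1/p)/D$ observations to detect, where $D$ is a relative entropy~\cite{Lorden,KZ}. Meanwhile the transmitter uses an outdated distribution. One expects the cost of a transition to be this delay times the resulting deficit in mutual information.

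We show that this prediction is not correct in general, and we find the correct coefficient under the conditions of Assumption~\ref{as:main}. These conditions hold for almost every channel, with any number of states, and for the Gilbert-Elliott channel with distinct crossover probabilities in $(0,1)$. The prediction fails because false alarms need not cost anything. The encoder can privately try other input distributions a constant fraction of the time, and use the feedback to cancel their effect on the output law exactly. When the state does change, one of these trials takes over in bounded expected time. A single inequality between two relative entropies describes which trials can be concealed, and the converse shows that no code can do better to first order.

Several ingredients have precedents. Restarting a sequential test goes back to Page~\cite{Page}, and stopping at a likelihood threshold before changing measure is standard in lower bounds on detection delay~\cite{Lai}. Prescribing the output law is familiar from stealth communication~\cite{HouKramer}. Here no such requirement is imposed; it arises from maximizing the rate.

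\section{Modeling and Capacity Expansion}

The input, output and state alphabets $\mathcal X$, $\cY$ and $\cS$ are finite, and each has at least two elements. As in~\cite{HCP12}, the channel law is
\[
P(y_n,s_n|x_n,s_{n-1})=P(s_n|s_{n-1})\,W_{s_n}(y_n|x_n).
\]
The state is a stationary Markov chain with transition matrix $\mathbf I+p\mathbf\Lambda$, where $\mathbf\Lambda=(\lambda_{sj})$ is a fixed irreducible generator with stationary distribution $\pi$. A pair $(s,j)$ of distinct states is \emph{allowed} if $\lambda_{sj}>0$. Logarithms are natural, and
\[
\ell=\ln(1/p).
\]
Asymptotic notation refers to $p\to0$. Implied constants may depend on the channels, on $\mathbf\Lambda$ and on fixed design parameters, but not on the block length.

The encoder sees $Y^{n-1}$ before choosing $X_n$. Let $C(p)$ be the capacity when neither terminal knows the state. Let $C_\rr(p)$ be the capacity when the receiver knows the state, but only the outputs are fed back. An \emph{input process} is a family of kernels $P(x_n|x^{n-1},y^{n-1})$. Any causal rule with private randomness induces one. Underlined letters denote sequences of length $N$. We use the following coding theorem.

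\begin{theorem}[\cite{PWG}]\label{thm:pwg}
For an indecomposable finite-state channel whose state transitions do not depend on the input, with feedback that is a fixed function of the output, the capacity is the limit of $N^{-1}$ times the largest directed information from the inputs to the outputs. The maximum is over inputs that depend causally on the feedback.
\end{theorem}

Thus $C(p)=\lim N^{-1}\max I(\uX\to\uY)$ and $C_\rr(p)=\lim N^{-1}\max I(\uX\to(\uY,\uS))$, with both maxima taken over input processes.

Let $C_s$ be the capacity of the memoryless channel $W_s$, and let $q_s$ be its unique capacity-achieving output distribution. Put
\[
\bar C=\sum_s\pi_sC_s,\qquad \Delta_s(x)=C_s-D\big(W_s(\cdot|x)\|q_s\big),\qquad \cA_s=\{x:\Delta_s(x)=0\}.
\]
The optimality conditions for capacity give $\Delta_s\ge0$~\cite[Section 4.5]{Gallager}. For an input distribution $Q$, write $QW_s$ for the output distribution and $\Delta_s(Q)=\sum_xQ(x)\Delta_s(x)$. The deficit of $Q$ in state $s$ is
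\begin{equation}\label{eq:gap}
g_s(Q)=C_s-I(Q,W_s)=\Delta_s(Q)+D(QW_s\|q_s).
\end{equation}
We call $Q$ \emph{optimal} for $s$ if $g_s(Q)=0$.

\begin{assumption}\label{as:main}
For all distinct states $s$ and $j$:
\begin{enumerate}
\item[(a)] all entries of $W_s$ are positive;
\item[(b)] $W_s(\cdot|x)\ne W_j(\cdot|x)$ for every input $x$;
\item[(c)] some optimal distribution $Q_s$ for $s$ has support exactly $\cA_s$;
\item[(d)] on $\cA_s\times\cY$, the ratio $W_j(y|x)/W_s(y|x)$ is not a function of $y$ alone.
\end{enumerate}
\end{assumption}

\begin{remark}
Assumption~\ref{as:main} holds for Lebesgue-almost every family $(W_s)$. This is clear for (a) and (b). If (c) fails, some $x\in\cA_s$ is used by no optimal distribution. Deleting row $x$ then leaves $C_s$ and $q_s$ unchanged, so that row lies on a level set of a strictly convex function determined by the other rows. By Fubini's theorem this has measure zero. Finally, almost everywhere $C_s>0$, so $|\cA_s|\ge2$, and the failure of (d) forces a nontrivial polynomial equation.
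\end{remark}

For $s\ne j$, define
\[
a_{sj}(Q)=\sum_xQ(x)\,D\big(W_j(\cdot|x)\|W_s(\cdot|x)\big),\qquad b_{sj}(Q)=D(QW_j\|q_s).
\]
After a transition from $s$ to $j$, an encoder using $Q$ gathers evidence of the change at rate $a_{sj}(Q)$. The outputs depart from their former law at rate $b_{sj}(Q)$. By (a) and (b), $a_{sj}$ is bounded and bounded away from zero. The set of \emph{concealable} distributions is
\begin{equation}\label{eq:K}
\cK_{sj}=\{Q:\ Q(\cA_s)=1,\ \ b_{sj}(Q)\le a_{sj}(Q)\}.
\end{equation}
It is compact and convex. Data processing gives $b_{sj}(Q_s)\le a_{sj}(Q_s)$, and (c) and (d) make the inequality strict. Since $b_{sj}-a_{sj}$ is convex, mixing with $Q_s$ shows that the points with strict inequality are dense in $\cK_{sj}$. Let
\[
\gamma_{sj}=\min_{Q\in\cK_{sj}}\frac{C_j-I(Q,W_j)}{a_{sj}(Q)},\qquad
\gamma^0_{sj}=\min_{Q\in\cK_{sj}}\frac{\Delta_j(Q)}{a_{sj}(Q)}.
\]
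Call a pair of distinct states \emph{silent} if $q_s=q_j$, and \emph{visible} otherwise. The main result is as follows.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, as $p\to0$,
\[
C(p)=\bar C-\kappa\,p\ell+o(p\ell),\qquad C_\rr(p)=\bar C-\kappa_\rr\,p\ell+o(p\ell),
\]
where
\[
\kappa=\sum_{(s,j)\ \mathrm{visible}}\pi_s\lambda_{sj}\gamma_{sj}+\sum_{(s,j)\ \mathrm{silent}}\pi_s\lambda_{sj}\big(1+\gamma^0_{sj}\big),\qquad
\kappa_\rr=\sum_{s\ne j}\pi_s\lambda_{sj}\gamma_{sj}.
\]
\end{theorem}

The prediction from change detection corresponds to taking $Q=Q_s$ in the definition of $\gamma_{sj}$. The minimum can be smaller, and it vanishes exactly when $\cK_{sj}$ contains an optimal distribution for $j$. If this happens with strict inequality in \eqref{eq:K}, and the transitions are visible, each transition costs only a bounded number of nats.

\begin{theorem}\label{thm:bounded}
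Let Assumption~\ref{as:main} hold. Suppose that every allowed pair $(s,j)$ is visible and admits an optimal distribution $Q$ for $j$ with
\[
Q(\cA_s)=1\qquad\text{and}\qquad D(q_j\|q_s)<a_{sj}(Q).
\]
Then $C(p)=\bar C-O(p)$. If, in addition, some allowed pair has no common optimal distribution, then $\bar C-C(p)=\Theta(p)$. In that case, input processes of the form $P(x_n|y^{n-1})$ have directed information rate at most $\bar C-\Omega(p\ell)$.
\end{theorem}

Both theorems rest on exact expressions for the loss. Let $Z_n=q_{S_n}$, so that $\uZ$ is the state sequence with silent transitions erased. Write $q_{\uS}(\uY)=\prod_nq_{S_n}(Y_n)$. For $V=\uS$ or $V=\uZ$, put
\[
\sA=\sum_{n=1}^N\E\,\Delta_{S_n}(X_n),\qquad \sD(V)=\E\ln\frac{P(\uY|V)}{q_{\uS}(\uY)}.
\]
In both cases $\sD(V)$ is a conditional relative entropy with respect to a product measure.

\begin{proposition}\label{prop:loss}
For every input process,
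\begin{align}
L_\rr&\triangleq N\bar C-I(\uX\to(\uY,\uS))=\sA+\sD(\uS),\label{eq:Lr}\\
L&\triangleq N\bar C-I(\uX\to\uY)=\sA+\sD(V)+H(V|\uY)+H(\uS|V)-H(\uS|\uX,\uY).\label{eq:L}
\end{align}
In particular, $0\le L_\rr\le L\le L_\rr+H(\uS|\uY)$.
\end{proposition}
\begin{IEEEproof}
Write $W_{\underline s}(\underline y|\underline x)=\prod_nW_{s_n}(y_n|x_n)$, and let $W$ be its average over the state sequence. The two directed informations are $\E\ln[W_{\uS}(\uY|\uX)/P(\uY|\uS)]$ and $\E\ln[W(\uY|\uX)/P(\uY)]$. Also,
\[
\E\ln\frac{W_{\uS}(\uY|\uX)}{q_{\uS}(\uY)}=N\bar C-\sA,
\]
which gives \eqref{eq:Lr}. The input kernels cancel in Bayes' rule, so
\[
W(\uY|\uX)=\frac{P(\uS)W_{\uS}(\uY|\uX)}{P(\uS|\uX,\uY)},\qquad P(\uY)=\frac{P(V)P(\uY|V)}{P(V|\uY)}.
\]
Substitution gives \eqref{eq:L}. Taking $V=\uS$ yields the last claim.
\end{IEEEproof}

\section{Derivation of the Converse}\label{sec:converse}

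Assumption~\ref{as:main} is in force unless stated otherwise. We use two time scales,
\[
m=\lceil\ell^2\rceil,\qquad B=\lceil\ell^4\rceil .
\]
All estimates in this section are uniform over input processes. The first says that inputs and outputs together nearly determine the state.

\begin{lemma}\label{lem:estimate}
For $n\ge m$, let $U_n$ be a state $u$ that maximizes $\prod_{t=n-m+1}^nW_u(Y_t|X_t)$. Then $\Pr(U_n\ne S_n)=O(p\ell^2)$, and both $H(S_n|U_n)$ and $H(U_n|S_n)$ are $O(p\ell^3)$. Moreover, $H(\uS|\uX,\uY)=O(Np\ln\ell+B)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:estimate}.
\end{IEEEproof}

\subsection{The Cost of One Transition}

Consider an input process of length $m$. For a state $i$, let $P_i$ and $\E_i$ refer to the law that it induces on the memoryless channel $W_i$, and put
\[
\sA_i=\sum_{t=1}^m\E_i\Delta_i(X_t),\qquad \sD_i=D\big(P_i(Y^m\in\cdot)\,\|\,q_i^{\otimes m}\big).
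\]
A process that loses very little in state $s$ cannot avoid a loss in state $j$.

\begin{lemma}\label{lem:window}
If $s\ne j$ and $\sA_s+\sD_s\le p\ell^5$, then $\sA_j\ge(\gamma^0_{sj}-o(1))\ell$ and $\sA_j+\sD_j\ge(\gamma_{sj}-o(1))\ell$.
\end{lemma}
\begin{IEEEproof}
Let $r_t$ be the type of $Y^t$, and let $M_i=\max_{t\le m}tD(r_t\|q_i)$. A type class $r$ has probability at most $e^{-tD(r\|q_i)}$ under $q_i^{\otimes t}$. Hence
\begin{equation}\label{eq:types}
\E_{q_i^{\otimes m}}e^{M_i}\le(m+1)^{|\cY|+1}.
\end{equation}
For distributions $P,q$ and any set $F$, we have $P(F)\le e^2q(F)+D(P\|q)$. Indeed, $D(P\|q)$ is the sum of the nonnegative terms $P\ln(P/q)-P+q$, and such a term exceeds $P$ wherever $P>e^2q$. With \eqref{eq:types} and the hypothesis, this gives $P_s(M_s>\ell)\le p\ell^{O(1)}$. Since $\Delta_s$ is positive off $\cA_s$, the $P_s$-probability of using any input outside $\cA_s$ is $O(p\ell^5)$.

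Let
\[
G_t=\sum_{n\le t}\ln\frac{W_j(Y_n|X_n)}{W_s(Y_n|X_n)},\qquad h=\ell-\sqrt\ell,
\]
and let $\tau$ be the first time that $G_t\ge h$, or $m$ if there is none. Let $F$ be the event that $\tau D(r_\tau\|q_s)>\ell$ or that $X_t\notin\cA_s$ for some $t\le\tau$. This event is determined at time $\tau$, when the likelihood ratio is at most $e^{h+O(1)}$. Therefore
\begin{equation}\label{eq:F}
P_j(F)\le e^{h+O(1)}P_s(F)\le\ell^{O(1)}e^{-\sqrt\ell}=o(1/m).
\end{equation}

Put $\theta=\E_j\tau\ge1$ and $Q(x)=\theta^{-1}\E_j\sum_{t\le\tau}\mathbf 1\{X_t=x\}$. The event $\{\tau\ge t\}$ is determined before time $t$, so
\[
\E_j[\tau r_\tau]=\theta\,QW_j,\qquad \E_jG_\tau=\theta\,a_{sj}(Q).
\]
Under $P_j$, the increments of $G_t$ are bounded and their conditional means are bounded below by a positive constant. Azuma's inequality gives $P_j(G_m<h)\le e^{-\Omega(m)}$, and hence
\begin{equation}\label{eq:evidence}
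\theta\,a_{sj}(Q)\ge(1-o(1))\ell .
\end{equation}
Jensen's inequality with weights $\tau/\theta$ gives, for $i\in\{s,j\}$,
\begin{equation}\label{eq:jensen}
\theta\,D(QW_j\|q_i)\le\E_j\big[\tau D(r_\tau\|q_i)\big].
\end{equation}
For $i=s$, the quantity inside the expectation is at most $\ell$ off $F$ and is $O(m)$ on $F$. By \eqref{eq:F} and \eqref{eq:evidence}, it follows that $b_{sj}(Q)\le(1+o(1))a_{sj}(Q)$. Also $1-Q(\cA_s)\le mP_j(F)=o(1)$. Every limit point of such distributions $Q$ as $p\to0$ thus lies in $\cK_{sj}$. By compactness,
\begin{equation}\label{eq:ratios}
\frac{\Delta_j(Q)}{a_{sj}(Q)}\ge\gamma^0_{sj}-o(1),\qquad \frac{g_j(Q)}{a_{sj}(Q)}\ge\gamma_{sj}-o(1).
\end{equation}

Since $\Delta_j\ge0$, we have $\sA_j\ge\theta\Delta_j(Q)$. The variational formula for relative entropy, together with \eqref{eq:types} and \eqref{eq:jensen}, gives
\[
\sD_j\ge\E_jM_j-O(\ln\ell)\ge\theta D(QW_j\|q_j)-O(\ln\ell).
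\]
Both claims now follow from \eqref{eq:gap}, \eqref{eq:evidence} and \eqref{eq:ratios}.
\end{IEEEproof}

\subsection{Summing over Transitions}

Return to an input process of length $N$ on the fading channel. For $2\le n\le N-m+1$ and states $s,j$, possibly equal, let
\[
E_n^{sj}=\{S_{n-1}=s,\ S_n=\dots=S_{n+m-1}=j\}.
\]
Then $\Pr(E_n^{ss})=(1-o(1))\pi_s$, and $\Pr(E_n^{sj})=(1-o(1))\pi_s\lambda_{sj}p$ for $j\ne s$. Given $S_{n-1}=s$, the past inputs and outputs are independent of the future states. Regarding them as private randomness, we obtain an input process on the window $[n,n+m-1]$ that depends on $(n,s)$ but not on $j$. Conditioned on $E_n^{sj}$, this process is applied to $W_j$. Denote its two costs by $\sA_j^{n,s}$ and $\sD_j^{n,s}$.

Relative entropy with respect to a product measure is superadditive over disjoint sets of coordinates, and it is convex. Windows whose starting points agree modulo $m$ are disjoint. On any state path, so are the windows for which some $E_n^{sj}$ with $s\ne j$ occurs. Applying superadditivity on each path and then convexity on each event, we get
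\begin{align}
mL_\rr&\ge\sum_n\sum_s\Pr(E_n^{ss})\big(\sA_s^{n,s}+\sD_s^{n,s}\big),\label{eq:stay}\\
\sA&\ge\sum_n\sum_{s\ne j}\Pr(E_n^{sj})\sA_j^{n,s},\qquad
\sD(\uS)\ge\sum_n\sum_{s\ne j}\Pr(E_n^{sj})\sD_j^{n,s}.\label{eq:jump}
\end{align}
These inequalities hold for every window length and use only part (a) of Assumption~\ref{as:main}.

\begin{IEEEproof}[Proof of the converse in Theorem~\ref{thm:main}]
We may assume that $L_\rr\le Np\ell^2$, since otherwise both losses exceed the claimed bounds for small $p$. By \eqref{eq:stay}, all but $O(N/\ell)$ pairs $(n,s)$ then satisfy the hypothesis of Lemma~\ref{lem:window}. That lemma and \eqref{eq:jump} give $L_\rr\ge(\kappa_\rr-o(1))Np\ell-O(B)$.

For $L$, we use \eqref{eq:L} with $V=\uZ$. The argument for \eqref{eq:jump} applies to $\sD(\uZ)$ with the events
\[
\{Z_{n-1}=z,\ Z_n=\dots=Z_{n+m-1}=z'\},\qquad z\ne z'.
\]
Each such event has probability $O(p)$. It is partitioned into the events $E_n^{sj}$ with $q_s=z$ and $q_j=z'$, and one remaining part. The mixture inequality $D(\sum_iw_iP_i\|q)\ge\sum_iw_iD(P_i\|q)-H(w)$ therefore yields
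\[
\sD(\uZ)\ge\sum_n\sum_{(s,j)\ \mathrm{visible}}\Pr(E_n^{sj})\sD_j^{n,s}-O(Np).
\]
Let $\nu_{\rm v}$ and $\nu_0$ be the sums of $\pi_s\lambda_{sj}$ over visible and silent pairs. Direct computation gives $H(S_2|S_1)\ge(\nu_{\rm v}+\nu_0)p\ell-O(p)$. Fano's inequality gives $H(Z_2|Z_1)\le\nu_{\rm v}p\ell+O(p)$. Consequently,
\[
H(\uS|\uZ)=H(\uS)-H(\uZ)\ge\nu_0Np\ell-O(Np+1).
\]
In \eqref{eq:L}, discard $H(\uZ|\uY)\ge0$ and bound $H(\uS|\uX,\uY)$ by Lemma~\ref{lem:estimate}. Apply the first bound of Lemma~\ref{lem:window} to silent pairs and the second to visible pairs. The result is $L\ge(\kappa-o(1))Np\ell-O(B)$. Now divide by $N$, let $N\to\infty$, and use Theorem~\ref{thm:pwg}.
\end{IEEEproof}

The same inequalities show that part (b) of Assumption~\ref{as:main} cannot simply be removed. If an improvement in the channel can be discovered only with inputs that are currently wasteful, the loss has a larger order.

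\begin{proposition}\label{prop:sqrt}
Assume only part (a). If some allowed pair $(s,j)$ has $C_j>C_s$ and $W_j(\cdot|x)=W_s(\cdot|x)$ for all $x\in\cA_s$, then $\bar C-C(p)\ge\bar C-C_\rr(p)=\Omega(\sqrt p)$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\section{Construction of the Input Process}\label{sec:ach}

For every pair $s\ne j$, fix $Q_{sj}\in\cK_{sj}$ with strict inequality in \eqref{eq:K}. For pairs that are not allowed, take $Q_{sj}=Q_s$. In this section and the corresponding appendices, $a_{sj}$ and $b_{sj}$ denote the values at $Q_{sj}$, and $r_{sj}=Q_{sj}W_j$. Fix $\delta\in(0,1)$ smaller than every difference $a_{sj}-b_{sj}$.

\subsection{Concealed Trials}

We first describe a \emph{basic encoder}, which has a fixed nominal state $s$ and does not depend on $p$. At each channel use at which no trial is running, it privately starts a trial for $j$ with probability $\eta$, for each $j\ne s$. Otherwise it is \emph{idle} for that use.

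During a trial for $j$, inputs are drawn independently from $Q_{sj}$. The \emph{age} $t$ of a trial is the number of symbols it has already sent. The trial is aborted as soon as one of the following inequalities fails, where the sums run over its $t$ input-output pairs:
\begin{align}
\sum\ln\frac{W_j(y|x)}{W_s(y|x)}&\ge(a_{sj}-\delta)t-c,\label{eq:T1}\\
\sum\ln\frac{W_j(y|x)\,q_s(y)}{W_s(y|x)\,r_{sj}(y)}&\ge\delta t-c,\label{eq:T2}\\
\sum\ln\frac{W_j(y|x)}{W_i(y|x)}&\ge-c\qquad\text{for all }i\ne j.\label{eq:T3}
\end{align}
If the true state is $j$, the summands have means $a_{sj}$, $a_{sj}-b_{sj}$ and a positive number, respectively. In each test, the difference between the two sides is then a random walk with bounded steps and positive drift. We can therefore fix $c>0$ so that a trial for $j$ run entirely in state $j$ is never aborted with probability at least $1/2$. We then fix $\eta>0$ with
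\begin{equation}\label{eq:eta}
\frac{|\cS|\,\eta\,e^c}{1-e^{-\delta}}<\min_s\min_{x\in\cA_s}Q_s(x).
\end{equation}

When idle at time $n$, the encoder draws its input from a distribution $\Phi_n$ that depends on the past outputs. These distributions are chosen to cancel the trials.

\begin{lemma}\label{lem:conceal}
There are distributions $\Phi_n(\cdot|y^{n-1})$ on $\cA_s$ such that, when the state is constantly $s$, the outputs of the basic encoder are i.i.d.\ with law $q_s$. Moreover, for every $y^{n-1}$,
\begin{equation}\label{eq:posterior}
\Pr\big(X_n\text{ is drawn in a trial for $j$ of age $t$}\,\big|\,y^{n-1}\big)\le\eta\,e^{c-\delta t}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Suppose that $\Phi_1,\dots,\Phi_{n-1}$ have been chosen and that $Y^{n-1}$ has law $q_s^{\otimes(n-1)}$. A trial of age $t$ began at time $k=n-t$ and satisfies \eqref{eq:T2}. The joint probability of $y^{n-1}$ and the event in \eqref{eq:posterior} is thus at most
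\begin{align*}
\eta\prod_{i<k}q_s(y_i)\sum_{x_k^{n-1}:\,\eqref{eq:T2}}\ \prod_{i=k}^{n-1}Q_{sj}(x_i)W_s(y_i|x_i)
&\le\eta\,e^{c-\delta t}\prod_{i<n}q_s(y_i)\sum_{x_k^{n-1}}\prod_{i=k}^{n-1}\frac{Q_{sj}(x_i)W_j(y_i|x_i)}{r_{sj}(y_i)}\\
&=\eta\,e^{c-\delta t}\prod_{i<n}q_s(y_i).
\end{align*}
This proves \eqref{eq:posterior} at time $n$. Let $w_j$ be the conditional probability, given $y^{n-1}$, that $X_n$ is drawn in a trial for $j$. By \eqref{eq:eta}, $\sum_jw_j<\min_{x\in\cA_s}Q_s(x)$. Therefore
\[
\Phi_n(\cdot|y^{n-1})=\frac{Q_s-\sum_jw_jQ_{sj}}{1-\sum_jw_j}
\]
is a probability distribution on $\cA_s$. With this choice, $X_n$ has law $Q_s$ given $y^{n-1}$. Hence $Y_n$ has law $q_s$ given $y^{n-1}$, which completes the induction.
\end{IEEEproof}

The encoder uses the same functions $\Phi_n$ whatever the true state may be. In state $s$, its inputs lie in $\cA_s$ and its outputs have the optimal law, so the trials cause no loss at all.

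\subsection{The Cost of One Block}

The \emph{block encoder} with nominal state $s$ runs for $B$ channel uses. It follows the basic encoder until a trial for some $j$ reaches the age
\[
n_{sj}=\left\lceil\frac{(1+\delta)\ell}{a_{sj}-\delta}\right\rceil
\]
without being aborted. It then \emph{commits} to $j$, and draws the remaining inputs of the block independently from $Q_j$.

For a state path $\sigma\in\cS^B$, define the cost of this encoder by
\[
R(s,\sigma)=\sum_{n=1}^B\E\big[\Delta_{\sigma_n}(X_n)\,\big|\,\sigma\big]+D\Big(P_{Y^B|\sigma}\,\Big\|\,\prod_nq_{\sigma_n}\Big).
\]
This is always $O(B)$. Let $\sigma^{j,k}$ be the path that equals $s$ before time $k$ and $j$ from time $k$ on.

\begin{lemma}\label{lem:cost}
The path that stays at $s$ has cost $O(p)$. For $j\ne s$, uniformly in $1\le k\le B$,
\[
R(s,\sigma^{j,k})\le n_{sj}\,g_j(Q_{sj})+O(1).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:cost}.
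\end{IEEEproof}

When the receiver does not know the state, we must also bound its uncertainty about the path. A visible transition can be read from the outputs. A silent transition is partly revealed by the trial that follows it. Put $\rho_{sj}=(1-\delta)b_{sj}/a_{sj}<1$.

\begin{lemma}\label{lem:entropy}
Suppose that the nominal state and the state preceding the block both equal $s$, and that $\sigma$ is drawn from the Markov chain. Then
\[
H(\sigma|Y^B)\le pB\ell\Big[\sum_{j:\,(s,j)\ \mathrm{silent}}\lambda_{sj}(1-\rho_{sj})+o(1)\Big].
\]
If every allowed pair is visible and has $r_{sj}=q_j$, then $H(\sigma|Y^B)=O(pB)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:entropy}.
\end{IEEEproof}

\subsection{Concatenating the Blocks}

\begin{IEEEproof}[Proof of achievability in Theorems~\ref{thm:main} and~\ref{thm:bounded}]
Let $N$ be a multiple of $B$, and run the block encoder in each block with fresh randomness. The first nominal state is arbitrary. The block that follows time $n$ uses the estimate $U_n$ of Lemma~\ref{lem:estimate}. Write $\sigma^{(n)}$ and $Y^{(n)}$ for the states and outputs of that block.

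Given the whole state sequence, the earlier outputs and $U_n$, the law of the block depends only on $(U_n,\sigma^{(n)})$. The chain rule and convexity of relative entropy give the first inequality below, and the chain rule for entropy gives the second:
\begin{align*}
L_\rr&\le O(B)+\sum_n\E\,R(U_n,\sigma^{(n)}),\\
H(\uS|\uY)&\le O(B)+\sum_n\Big[H\big(\sigma^{(n)}\big|S_n,U_n,Y^{(n)}\big)+H(U_n|S_n)\Big].
\end{align*}
Here $n$ runs over $B,2B,\dots,N-B$. Given $S_n$, the path $\sigma^{(n)}$ is independent of $U_n$.

The event $U_n\ne S_n$ has probability $O(p\ell^2)$. On this event a constant path costs $O(\ell)$, by Lemma~\ref{lem:cost} with $k=1$. The other paths have conditional probability $O(pB)$ and cost $O(B)$, and the conditional entropy of the path is $O(pB\ell)$. This event and the term $H(U_n|S_n)$ therefore contribute $O(p\ell^3)=O(pB)$ per block.

When $U_n=S_n=s$, the path $\sigma^{j,k}$ has probability at most $p\lambda_{sj}$, and paths with two or more jumps have total probability $O(p^2B^2)$. Lemma~\ref{lem:cost} gives
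\begin{equation}\label{eq:achLr}
\limsup_{N\to\infty}\frac{L_\rr}N\le p\sum_{s\ne j}\pi_s\lambda_{sj}\,n_{sj}\,g_j(Q_{sj})+O(p).
\end{equation}
By Proposition~\ref{prop:loss} and Lemma~\ref{lem:entropy}, the same bound holds for $L$ after adding
\begin{equation}\label{eq:achH}
p\ell\Big[\sum_{(s,j)\ \mathrm{silent}}\pi_s\lambda_{sj}(1-\rho_{sj})+o(1)\Big].
\end{equation}
Divide by $p\ell$, let $p\to0$, and then let $\delta\to0$. The coefficient of $\pi_s\lambda_{sj}$ in \eqref{eq:achLr} tends to $g_j(Q_{sj})/a_{sj}$. For a silent pair, $g_j(Q_{sj})=\Delta_j(Q_{sj})+b_{sj}$, so its total coefficient in the bound on $L$ tends to
\[
\frac{\Delta_j(Q_{sj})+b_{sj}}{a_{sj}}+1-\frac{b_{sj}}{a_{sj}}=1+\frac{\Delta_j(Q_{sj})}{a_{sj}}.
\]
The admissible choices of $Q_{sj}$ are dense in $\cK_{sj}$. Optimizing them, separately for $L_\rr$ and for $L$, and applying Theorem~\ref{thm:pwg} completes the proof of Theorem~\ref{thm:main}.

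Under the hypothesis of Theorem~\ref{thm:bounded}, take $Q_{sj}$ optimal for $j$ for every allowed pair, and keep $\delta$ fixed. The sum in \eqref{eq:achLr} vanishes, and the second part of Lemma~\ref{lem:entropy} replaces \eqref{eq:achH} by $O(p)$. Hence $C(p)=\bar C-O(p)$. The two lower bounds on the loss in Theorem~\ref{thm:bounded} are proved in Appendix~\ref{app:lower}.
\end{IEEEproof}

\section{Numerical Results}

We consider three channels with binary inputs, binary outputs and two states, with $\lambda_{12}=\alpha$ and $\lambda_{21}=\beta$. A state is described by the pair $(W_s(1|0),W_s(1|1))$. All three channels satisfy Assumption~\ref{as:main}. Numerical values are rounded.

For the Gilbert-Elliott channel with distinct crossover probabilities in $(0,1)$, both output distributions are uniform and $\Delta_s\equiv0$. Both transitions are silent, so $\kappa=2\alpha\beta/(\alpha+\beta)$ and $\kappa_\rr=0$. This agrees with the value that follows from~\cite{Alajaji,PeresQuas}.

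Next take the states $(0.05,0.6)$ and $(0.4,0.95)$, which are mirror images. Their unique optimal distributions have $Q_1(1)=0.449$ and $Q_2(1)=0.551$. Change detection predicts a loss of $0.016\ln(1/p)$ nats per transition. However,
\[
D(q_2\|q_1)=0.351<0.433=a_{12}(Q_2),
\]
and the same values hold in the opposite direction. By Theorem~\ref{thm:bounded}, the loss per transition stays bounded. The inequalities are strict, so the conclusion persists under small perturbations of the channel.

Finally take the states $(0.01,0.1)$ and $(0.0001,0.01)$, for which $Q_1(1)=0.421$ and $Q_2(1)=0.380$. Here
\[
D(q_2\|q_1)=0.0353>0.0330=a_{12}(Q_2).
\]
The unique optimal distribution for state 2 cannot be concealed, and $\cK_{12}$ extends only down to $Q(1)=0.407$. Thus $\kappa>0$, although both transitions are visible and both inputs are used in both states. In this example the logarithm is due entirely to the divergence inequality in \eqref{eq:K}.

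\section{Conclusion}

For finite-state fading channels that satisfy Assumption~\ref{as:main}, we determined the $p\ln(1/p)$ term of the feedback capacity, with and without state information at the receiver. Before a transition is confirmed, the encoder can already use any distribution whose false alarms can be cancelled in the output law. When the next optimal distribution has this property with a strict margin and transitions are visible, the loss is $O(p)$. We have not determined the coefficient of $p$ in that case, the leading term for channels outside Assumption~\ref{as:main}, or the corresponding limits at finite block length.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:estimate}}\label{app:estimate}

The state changes within the estimation window with probability $O(pm)$. Condition on a state path that equals $s$ throughout the window. For $i\ne s$, the increments $\ln[W_s(Y_t|X_t)/W_i(Y_t|X_t)]$ are bounded, and by Assumption~\ref{as:main}(b) their conditional means are bounded below by a positive constant. Azuma's inequality bounds the error probability by $e^{-\Omega(m)}=O(p)$. This proves the first claim, and Fano's inequality gives the two conditional entropies.

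For the last claim, divide time into blocks of length $B$. The first block and any incomplete final block contribute $O(B)$. Given $(\uX,\uY)$, the last state of each other block has entropy $O(p\ell^3)$. If a block contains at most one jump, its path is determined by the preceding state, its last state and the time of the jump. One jump has probability $O(pB)$, and two or more have probability $O(p^2B^2)$. Given the two boundary states, the path therefore has entropy at most
\[
O(p^2B^2\ell)+O(pB)\ln B+O(p^2B^2)\,B\ln|\cS|=O(pB\ln\ell),
\]
where the first term accounts for the indicator of two or more jumps. Summing over the blocks completes the proof.

\subsection{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

Couple the block encoder with the basic encoder so that they agree until a commitment.

\emph{Before the transition.} In state $s$, the product of the ratios $W_j/W_s$ over $n_{sj}$ symbols has mean one. By \eqref{eq:T1} and Markov's inequality, a given trial leads to a commitment with probability at most $e^cp^{1+\delta}$. The probability of a commitment while the state is still $s$ is thus at most
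\[
\zeta=Be^cp^{1+\delta}.
\]
By Lemma~\ref{lem:conceal}, the law $P$ of the outputs before the transition is within total variation distance $\zeta$ of the corresponding product $q$ of copies of $q_s$. Since $q\ge e^{-O(B)}$ and $q\ln(P/q)\le P-q$,
\[
D(P\|q)\le\sum_{P>q}\Big[(P-q)\ln\frac Pq+q\ln\frac Pq\Big]=O(B\zeta).
\]
Inputs outside $\cA_s$ occur only after a commitment, so they also contribute $O(B\zeta)$. As $B\zeta=O(p)$, this proves the claim for the constant path. It also bounds the cost incurred before time $k$ on $\sigma^{j,k}$.

\emph{After the transition.} Run the basic encoder forever, with state $s$ before time $k$ and state $j$ afterwards. Let $k+T$ be the first time, not before $k$, from which it remains forever in a single trial for $j$. We show that
\begin{equation}\label{eq:ET}
\E T=O(1)\qquad\text{uniformly in }k.
\end{equation}
Consider a trial that has age $t$ at time $k$, or that starts later, in which case put $t=0$. If it is a trial for $i\ne j$, its test \eqref{eq:T3} against $j$ starts from a value $O(t)$ and has negative drift. By the Chernoff bound,
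\begin{equation}\label{eq:wrong}
\Pr(\text{the trial survives $u$ further symbols})\le e^{O(1+t)-\Omega(u)}.
\end{equation}
If it is a trial for $j$, all its tests have nonnegative margins and positive drifts. It is then aborted after exactly $u$ further symbols with probability $O(e^{-\Omega(u)})$. In both cases, its further duration, counted only if it is aborted, has mean $O(1+t)$.

By \eqref{eq:posterior}, the age of a trial running at time $k$ has bounded mean. Every later decision whether to start a trial leads, with conditional probability at least $\eta/2$, to a trial for $j$ that is never aborted. The expected number of decisions is at most $2/\eta$, and each adds $O(1)$ to $T$ in conditional expectation. This proves \eqref{eq:ET}.

Let $\cB$ be the event that the basic encoder has a trial of age at least $\sqrt\ell$ at some time $n\le k$, or that a trial for some $i\ne j$ reaches age $n_{si}$ within the block. From \eqref{eq:posterior}, \eqref{eq:wrong} and $n_{si}=\Theta(\ell)$,
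\begin{equation}\label{eq:bad}
\Pr(\cB)\le\ell^{O(1)}e^{-\delta\sqrt\ell}.
\end{equation}
Off $\cB$, the block encoder can commit only to $j$, and not before time $k+n_{sj}-\sqrt\ell$. From time $k+T$ on, it draws at most $n_{sj}$ inputs from $Q_{sj}$ and all later ones from $Q_j$.

Let $\varphi_n$ be the random distribution from which the block encoder draws $X_n$. By the chain rule, convexity and \eqref{eq:gap}, the times $n\ge k$ contribute at most
\[
\sum_{n=k}^B\E\,g_j(\varphi_n)\le n_{sj}\,g_j(Q_{sj})+O\big(\E T+B\Pr(\cB)\big)
\]
to $R(s,\sigma^{j,k})$. The last term is $O(1)$.

\subsection{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

We keep the notation of Appendix~\ref{app:cost}. Let $J=0$ if the block has no jump, $J=j$ if its only jump is to $j$, and $J=*$ otherwise. Let $k$ be the jump time when there is exactly one. Since $\Pr(J=*)=O(p^2B^2)$,
\begin{equation}\label{eq:split}
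H(\sigma|Y^B)\le\sum_{j:\,\lambda_{sj}>0}\Big[H\big(\mathbf 1\{J=j\}\big|Y^B\big)+\Pr(J=j)\,H(k|Y^B,J=j)\Big]+O(p),
\end{equation}
and $\Pr(J=j)=(1-o(1))pB\lambda_{sj}$.

For a set $\cD\subseteq\cY^B$, put $v=\Pr(J=j,Y^B\in\cD)$ and $v'=\Pr(J=j,Y^B\notin\cD)$. The binary entropy of $x$ is at most $x\ln(e/x)$, so
\begin{equation}\label{eq:indicator}
H\big(\mathbf 1\{J=j\}\big|Y^B\big)\le v\ln\frac{e\Pr(Y^B\in\cD)}{v}+v'\ln\frac e{v'}.
\end{equation}
Moreover, $\Pr(Y^B\in\cD)\le q_s^{\otimes B}(\cD)+\zeta+\Pr(J\ne0)=q_s^{\otimes B}(\cD)+O(pB)$.

\emph{Visible transitions.} Let $f=\ln(q_j/q_s)$, and let $\cD$ be the set on which the sum of $f$ over the last $m$ outputs is at least $\ell$. Markov's inequality gives $q_s^{\otimes B}(\cD)\le p$. The first term of \eqref{eq:indicator} is at most $\Pr(Y^B\in\cD)=O(pB)$.

Suppose that $k\le B-2m$. By \eqref{eq:ET} and \eqref{eq:bad}, the encoder has committed to $j$ before the last $m$ symbols, except with probability $O(1/m)$. Those outputs are then i.i.d.\ with law $q_j$, and $Y^B\in\cD$ except with probability $e^{-\Omega(m)}$. Later jump times have total probability $O(pm)$. Thus $v'=O(pB/m+pm)=O(p\ell^2)$, and \eqref{eq:indicator} is $O(pB)$.

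\emph{Silent transitions.} Put $m'=\lfloor\ell/a_{sj}\rfloor$. Let $\cD$ be the set on which the sum of $\ln(r_{sj}/q_s)$ over some $m'$ consecutive outputs is at least $\rho_{sj}\ell$. Markov's inequality and a union bound give $\Pr(Y^B\in\cD)=O(Bp^{\rho_{sj}})$. We claim that $v'=o(pB)$.

If $b_{sj}=0$, then $\cD=\cY^B$ and $v'=0$. Otherwise, suppose that $k\le B-m'$. With probability $1-o(1)$, the event $\cB$ does not occur and $T\le\sqrt\ell$. Since $m'+\sqrt\ell<n_{sj}$ for small $p$, all but $\sqrt\ell$ of the $m'$ inputs starting at time $k$ are then drawn from $Q_{sj}$. The conditional means of the corresponding terms $\ln(r_{sj}/q_s)(Y_n)$ add up to at least $m'b_{sj}-O(\sqrt\ell)$. The martingale part of their sum is $o(\ell)$ in probability. Hence $Y^B\in\cD$ with probability $1-o(1)$, uniformly in these $k$. The remaining jump times have probability $O(p\ell)$, which proves the claim.

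It follows that $v=(1-o(1))pB\lambda_{sj}$, and \eqref{eq:indicator} is at most $pB\ell\,[\lambda_{sj}(1-\rho_{sj})+o(1)]$. Since $H(k|Y^B,J=j)\le\ln B=o(\ell)$, the first assertion follows from \eqref{eq:split}.

\emph{Locating the transition.} For the second assertion, it remains to show that $H(k|Y^B,J=j)=O(1)$ when $r_{sj}=q_j\ne q_s$. Let $\hat k$ maximize $\sum_{n=k'}^Bf(Y_n)$ over $1\le k'\le B$, and condition on the path $\sigma^{j,k}$.

If $\hat k=k-u$ with $u>0$, then $\sum_{n=k-u}^{k-1}f(Y_n)\ge0$. This has probability at most $e^{-\Omega(u)}+\zeta$. Thus $\E(k-\hat k)^+=O(1+B^2\zeta)=O(1)$.

Let $N'$ count the times $n\in[k,B]$ at which $\varphi_nW_j\ne q_j$. Then $N'\le T+B\mathbf 1_{\cB}$, so $\E N'=O(1)$. With $d=D(q_j\|q_s)>0$, we have
\[
\sum_{n=k}^{k+u-1}f(Y_n)\ge ud-O(N')+\xi_u,
\]
where $\xi_u$ is a martingale with bounded increments and $\xi_0=0$. By Azuma's inequality, $\Xi=\max_{u\ge0}(-\xi_u-ud/2)$ has bounded mean. If $\hat k=k+u$ with $u>0$, the left side is nonpositive, and so $ud/2\le O(N')+\Xi$. Hence $\E|\hat k-k|=O(1)$. An integer random variable with bounded absolute mean has bounded entropy, which gives $H(k|Y^B,J=j)\le H(\hat k-k|J=j)=O(1)$.

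\subsection{Proof of Proposition~\ref{prop:sqrt} and of the Lower Bounds in Theorem~\ref{thm:bounded}}\label{app:lower}

For Proposition~\ref{prop:sqrt}, use \eqref{eq:stay} and \eqref{eq:jump} with window length $m=\lceil p^{-1/2}\rceil$. The estimates for $\Pr(E_n^{ss})$ and $\Pr(E_n^{sj})$ remain valid because $pm\to0$. Let $\varepsilon_n$ be the probability that the window process associated with $(n,s)$ uses an input outside $\cA_s$. It is the same under $W_s$ and $W_j$, since the channels agree until such an input is used. We have $\sA_s^{n,s}=\Omega(\varepsilon_n)$.

Let $Q$ be the average input distribution of the window under $W_j$. Superadditivity and convexity give $\sA_j^{n,s}+\sD_j^{n,s}\ge m\,g_j(Q)$, and $Q(\cA_s)\ge1-\varepsilon_n$. Every distribution on $\cA_s$ has $g_j\ge C_j-C_s$. By continuity, there is a constant $\varepsilon>0$ such that $\varepsilon_n\le\varepsilon$ implies $g_j(Q)\ge(C_j-C_s)/2$. Combining \eqref{eq:stay} and \eqref{eq:jump}, every $n$ contributes $\Omega(\min\{1/m,pm\})=\Omega(\sqrt p)$ to $2L_\rr$. Since $L\ge L_\rr$, the proposition follows.

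Now let $(s,j)$ be an allowed pair with no common optimal distribution. By compactness, there is $c_0>0$ such that $g_s(Q)+g_j(Q)\ge2c_0$ for all $Q$. With window length one, $\sA_i^{n,s}+\sD_i^{n,s}=g_i(Q)$, where $Q$ is the law of $X_n$ given $S_{n-1}=s$. Adding \eqref{eq:stay} and \eqref{eq:jump} gives $L\ge L_\rr=\Omega((N-1)p)$. Thus $\bar C-C(p)=\Omega(p)$.

Finally, suppose that the conditional law $\varphi_n$ of $X_n$ depends only on $Y^{n-1}$. Then $Y_n$ has law $\varphi_nW_{S_n}$ given $(Y^{n-1},\uS)$, so $L_\rr=\sum_n\E\,g_{S_n}(\varphi_n)$. Put
\[
\mu=\max_{x,y}\left|\ln\frac{W_j(y|x)}{W_s(y|x)}\right|,\qquad u_0=\left\lfloor\frac{\ell}{2\mu}\right\rfloor .
\]
For $n>u_0$ and $0\le u\le u_0$, let $F_u$ be the event that the state is $s$ on $[n-u_0,n-u]$ and $j$ on $(n-u,n]$. These events are disjoint, with $\Pr(F_0)=\Omega(1)$ and $\Pr(F_u)=\Omega(p)$ for $u\ge1$. The law of $Y^{n-1}$ given $F_u$ is at most $e^{\mu u}\le p^{-1/2}$ times its law given $F_0$.

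If $\Pr(g_s(\varphi_n)\ge c_0\,|\,F_0)\ge\sqrt p/2$, then $\E\,g_{S_n}(\varphi_n)=\Omega(\sqrt p)$. Otherwise $\Pr(g_j(\varphi_n)\ge c_0\,|\,F_u)\ge1/2$ for every $u\ge1$, and $\E\,g_{S_n}(\varphi_n)=\Omega(pu_0)$. In either case this expectation is $\Omega(p\ell)$. Summing over $n$ and using $L\ge L_\rr$ completes the proof of Theorem~\ref{thm:bounded}.

\end{document}
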